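# The Xu–Ye–Zhang Relaxation of 2-Catalog Segmentation with Triangle Inequalities Has Ratio 1/2 + Θ(k^{−1/3})

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 2-Catalog Segmentation problem (2-CSP), one chooses two catalogs of $k$ items each out of $n$, and every customer is served by the catalog containing more of the items that the customer likes. Xu, Ye and Zhang [15] gave a semidefinite programming (SDP) relaxation for all $k$. They used it to beat the trivial ratio $\frac12$ for $k\ge n/3$, while their guarantee for general $k$ stayed at $\frac12$. We determine how far their relaxation can raise this guarantee. With all triangle inequalities included, its worst integrality ratio over instances of catalog size $k$ is $\frac12+\Theta(k^{-1/3})$, and a deterministic combinatorial algorithm attains this order. This result is unconditional.

We also bound arbitrary algorithms, assuming either the Strongish Planted Clique Hypothesis or the Exponential Time Hypothesis. Then, for every $\epsilon>0$, no algorithm with running time $F(k)$ times a polynomial has ratio $\frac12+k^{-1/4+\epsilon}$. When all items are equally popular, our algorithm recovers an $\Omega(k^{-1/3})$ fraction of the gain of two catalogs over one, and under the same assumption this exponent is optimal.

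## 1 Introduction

An instance of 2-CSP, a problem of Kleinberg, Papadimitriou and Raghavan [9], consists of a set $A$ of $n$ items, a set $B$ of $m$ customers, and an integer $1\le k\le n$. Customer $j$ likes the items in $S_j\subseteq A$. The value of two catalogs $A_1,A_2\subseteq A$, each of size $k$, is
$$\sum_{j\in B}\max\{|S_j\cap A_1|,|S_j\cap A_2|\},$$
and $w_*$ denotes the largest value.

Let $N(i)$ be the set of customers who like item $i$, and call $d_i=|N(i)|$ its degree. The value can be rewritten as
$$\frac12\sum_{i\in A_1}d_i+\frac12\sum_{i\in A_2}d_i+\frac12\sum_{j\in B}\Big||S_j\cap A_1|-|S_j\cap A_2|\Big|. \tag{1}$$
The best single catalog has value $w_1$, the sum of the $k$ largest degrees. Clearly $w_1\le w_*\le 2w_1$. The *gain* of a solution is its value minus $w_1$.

### 1.1 Previous results

The single catalog gives the ratio $\frac12$ [9]. Dodis, Guruswami and Khanna [4] obtained $0.56$ for $k=n/2$. Xu, Ye and Zhang [15] raised this to $0.67$ and exceeded $\frac12$ whenever $k\ge n/3$. Their guiding question was for which $k$ the ratio $\frac12$ can be beaten.

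On the hardness side, Feige [5] excluded some constant ratio under a hypothesis about random 3SAT. Saket [14] excluded an approximation scheme unless NP has randomized subexponential algorithms. According to [15], an unpublished manuscript of Asodi and Safra [1] shows that every constant ratio above $\frac12$ is NP-hard. These statements leave open how quickly the margin above $\frac12$ must vanish as $k$ grows. For example, they allow the ratio $\frac12+1/\log k$.

### 1.2 Our results and techniques

In vector form, the strongest relaxation in [15] is
$$\begin{array}{rll}
w_{SDP}:=&\text{Maximize}&\frac14\sum_{j\in B}\sum_{i\in S_j}(2+v_0\cdot x_i+v_0\cdot y_i+x_i\cdot z_j-y_i\cdot z_j)\\[2pt]
&\text{subject to}&\sum_i x_i=\sum_i y_i=(2k-n)v_0,\\[2pt]
&&v_0,\ x_i,\ y_i,\ z_j\text{ are unit vectors},
\end{array}\tag{2}$$
where any three of the vectors also satisfy the triangle inequalities
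$$1+u\cdot u'\ge|(u+u')\cdot u''|,\qquad 1-u\cdot u'\ge|(u-u')\cdot u''|.\tag{3}$$
Each vector equation in (2) is equivalent to the two scalar cardinality constraints used in [15].

Our first result is that the infimum of $w_*/w_{SDP}$ over instances of catalog size $k$ is
$$\tfrac12+\Theta(k^{-1/3})$$
(Theorems 3 and 6). So $\frac12$ can be beaten for every $k$ by a margin independent of $n$. No rounding of (2)–(3), measured against $w_{SDP}$, can guarantee such a margin of larger order.

The exponent comes from two kinds of customers. Those who like many of the relevant items are exposed by the neighborhood of a single item. Those who like few are exploited by splitting items at random. The two effects balance at $k^{2/3}$ items. The first step resembles column truncation for sparse PCA [3]. The matching example is a random set system whose customers are hash functions. Its SDP solution keeps only the terms of degree one and two of a planted solution, in the spirit of pseudo-calibration [2].

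Our second result concerns all algorithms with running time $F(k)(n+m)^{O(1)}$. It assumes a hypothesis on constraint satisfaction that follows from either the Strongish Planted Clique Hypothesis or the Exponential Time Hypothesis (ETH). Under it, such algorithms cannot reach the ratio $\frac12+k^{-1/4+\epsilon}$. Nor can they recover a $k^{-1/3+\epsilon}$ fraction of the optimal gain when all degrees are equal (Theorem 9). The latter bound matches our algorithm in the exponent.

The reduction restricts a low-degree polynomial to hyperplanes, as in low-degree testing [13]. The difficulty is that a catalog may contain many different restrictions to one hyperplane. We handle this with the lossless expansion of multiplicity codes, due to Kalev and Ta-Shma [8]. We apply it through a family of derivatives that forms a multiplicity code on all our hyperplanes at once.

### 1.3 Organization of the paper

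Section 2 gives the algorithm and its analysis. Section 3 gives the integrality gap, and Section 4 the hardness result. Section 5 says what remains open. The two longer constructions are in the appendices.

## 2 Combinatorial algorithm

Let $T$ consist of $k$ items of largest degree, and put $\lambda=k^{-1/3}/100$. A pair $(u,v)$ with $u\in T$ and $v\notin T$ is *admissible* if $d_v\ge(1-\lambda)d_u$. A customer *separates* a pair if the customer likes exactly one of its items. For a set $\mathcal M$ of disjoint admissible pairs, let $n_j$ count the pairs separated by $j$, and define
$$\Psi(\mathcal M)=\sum_j\sqrt{n_j},\qquad c(\mathcal M)=\sum_{(u,v)\in\mathcal M}(d_u-d_v)\le\lambda w_1 .$$

**Algorithm:** Return the best of the following solutions.

1. The catalogs $A_1=A_2=T$.
2. For each item $i$, the best single catalog for $N(i)$ together with the best single catalog for $B\setminus N(i)$.
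3. Build a maximal set $\mathcal M$ of disjoint admissible pairs, always adding a pair that increases $\Psi$ the most. Put the unmatched items of $T$ in both catalogs. Split each pair between the catalogs independently at random.

A sum of $t$ random signs has second moment $t$ and fourth moment at most $3t^2$. Its expected absolute value is therefore at least $\sqrt t/2$. By (1), Step 3 has expected value at least $w_1-c(\mathcal M)/2+\Psi(\mathcal M)/4$. The conditional expectations are binomial sums, so this value can be attained deterministically in polynomial time. Writing $\Gamma\ge0$ for the gain of the algorithm, we get
$$\Psi(\mathcal M)\le4\Gamma+2c(\mathcal M).\tag{4}$$

The SDP is used only in the analysis. Take an optimal solution of (2)–(3) and set
$$a_i=\frac{v_0+x_i}2,\quad b_i=\frac{v_0+y_i}2,\quad p_i=|a_i|^2=a_i\cdot v_0,\quad q_i=|b_i|^2=b_i\cdot v_0 .$$
Then $\sum_i a_i=\sum_i b_i=kv_0$. The triangle inequalities involving $v_0$ give
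$$a_i\cdot a_l,\ a_i\cdot b_l\in[0,p_i],\qquad |a_i\cdot z_j|\le p_i,\qquad |(v_0-a_i)\cdot z_j|\le1-p_i,\tag{5}$$
and likewise for $b_i$ and $q_i$. Define
$$s_j=\sum_{i\in S_j}(a_i-b_i),\qquad \tau_j=s_j\cdot z_j,\qquad L=2w_1-\sum_i d_i(p_i+q_i)\ge0 .$$
By (5) we have $\sum_j\tau_j\le2w_1-L$, and hence
$$w_{SDP}=w_1-\frac L2+\frac12\sum_j\tau_j\le2w_1-L.\tag{6}$$

**Lemma 1** $\sum_j\tau_j^2\le2k(\Gamma+L)$.

**Proof:** Fix an item $i$. Let $p',q'\in[0,1]^n$ each have coordinate sum $k$, so that they are convex combinations of catalogs. Step 2 gives
$$\sum_l p'_l|N(l)\cap N(i)|+\sum_l q'_l|N(l)\setminus N(i)|\le w_1+\Gamma,$$
and the same holds with $p'$ and $q'$ exchanged. Both $\sum_l d_lp'_l$ and $\sum_l d_lq'_l$ are at most $w_1$. Therefore
$$\Big|\sum_l(p'_l-q'_l)|N(l)\cap N(i)|\Big|\le\Gamma+2w_1-\sum_l d_l(p'_l+q'_l).$$
If $p_i>0$, then (5) allows the choice $p'_l=a_i\cdot a_l/p_i$ and $q'_l=a_i\cdot b_l/p_i$. With $v=(\Gamma+2w_1)v_0-\sum_l d_l(a_l+b_l)$, it yields
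$$\Big|a_i\cdot\sum_{j\in N(i)}s_j\Big|\le a_i\cdot v .$$
This is trivial if $p_i=0$, and it also holds for $b_i$. Thus
$$\sum_j\tau_j^2\le\sum_j|s_j|^2=\sum_i(a_i-b_i)\cdot\sum_{j\in N(i)}s_j\le2k\,v_0\cdot v=2k(\Gamma+L).\qquad\square$$

Let $\psi$ be the concave function that equals $\sqrt t$ at integers $t\ge0$ and is linear between consecutive integers.

**Lemma 2** *There are numbers $0\le g_j\le|\tau_j|/4$ such that*
$$\sum_j g_j\ge\frac14\sum_j|\tau_j|-\frac L\lambda\qquad\text{and}\qquad\sum_j\psi(g_j)\le3\Psi(\mathcal M).$$

**Proof:** Put $r_i=1-(p_i+q_i)/2$ for $i\in T$, and $r_i=(p_i+q_i)/2$ otherwise. These weights have the same total $r$ on $T$ and on $A\setminus T$. By (5), $|(a_i-b_i)\cdot z_j|\le2r_i$. If $r=0$, take all $g_j=0$. Otherwise give each pair $(u,v)\in T\times(A\setminus T)$ the weight $\pi_{uv}=r_ur_v/r$. The pairs containing any one item weigh at most $1$ in total, and $\sum\pi_{uv}(d_u-d_v)=L/2$.

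Let $\alpha$ and $\alpha'$ be the weights of $S_j\cap T$ and $S_j\setminus T$, and let $t=\alpha+\alpha'$. Since $\sum_i(a_i-b_i)=0$, we have $|\tau_j|\le2\min\{t,2r-t\}$. The pairs separated by $j$ have total weight
$$h_j=t-\frac{2\alpha\alpha'}r\ge\frac{t(2r-t)}{2r}\ge\frac{|\tau_j|}4 .$$
Let $h'_j$ be the part of $h_j$ due to admissible pairs, and set $g_j=\min\{h'_j,|\tau_j|/4\}$. An inadmissible pair is separated by at most $2d_u\le2(d_u-d_v)/\lambda$ customers. So $\sum_j(h_j-h'_j)\le L/\lambda$, which proves the first inequality.

The second follows the usual analysis of greedy selection [6]. By monotonicity and concavity,
$$\sum_j\psi(h'_j)\le\Psi(\mathcal M)+\sum_{e\text{ admissible}}\pi_e\sum_{j\text{ separates }e}\big(\psi(n_j+1)-\psi(n_j)\big).$$
Charge $e$ to the first pair of $\mathcal M$ that shares an item with it. When that pair was chosen, $e$ was still available. Hence the inner sum is at most the increase of $\Psi$ at that step. Each pair of $\mathcal M$ is charged weight at most $2$, so the double sum is at most $2\Psi(\mathcal M)$. $\square$

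**Theorem 3** *On every instance, the algorithm returns a solution of value at least*
$$\Big(\frac12+\frac1{4000\,k^{1/3}}\Big)w_{SDP}.$$
*If all items have the same degree, its gain is at least $(w_{SDP}-w_1)/(50k^{1/3})$.*

**Proof:** Let $K=\lceil k^{2/3}\rceil$. Every $g\ge0$ satisfies $g\le\sqrt K\,\psi(g)+g^2/K$. The first term suffices for $g\le K$ by concavity, and the second suffices for $g>K$. Sum this over the $g_j$, and use $\sqrt K\le2k^{1/3}$, Lemmas 1 and 2, and (4). We obtain
$$\sum_j|\tau_j|\le\frac{4L}\lambda+k^{1/3}\big(97\Gamma+48c(\mathcal M)+L\big).\tag{7}$$
With equal degrees, $L=c(\mathcal M)=0$, and the second claim follows from (6).

In general, put $\delta=\lambda/10$. Suppose that $\Gamma<\delta w_1$ and $w_{SDP}>(2-\delta)w_1$. Then (6) gives $L<\delta w_1$ and $\sum_j\tau_j>w_1$. But the right side of (7) is at most $(0.4+0.097+0.48+0.001)w_1<w_1$, a contradiction. So $\Gamma\ge\delta w_1$ or $w_{SDP}\le(2-\delta)w_1$. As $w_{SDP}\le 2w_1$, either case gives the ratio $\frac12+\frac\delta4$. $\square$

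## 3 Integrality gap of the relaxation

Both negative results use the same passage from set systems to 2-CSP. Let $\mathcal X$ be a family of at least $k$ subsets of a set $\Omega$, each of size $\ell$. Call $\mathcal X$ *$(\beta,\mu)$-spread* if the following holds for every subfamily of at most $2k$ members: one can delete elements from these members, with at most $2\beta k\ell$ deletions in total, so that each element of $\Omega$ remains in at most $\mu$ of them.

Let $\Phi$ be a family of maps from $\Omega$ to a set of $R\ge2$ symbols, two of which are $+$ and $-$. We require that, for uniform $\phi\in\Phi$, the values $\phi(\omega)$ are uniform and pairwise independent. For $e\in\{+,-\}$, let $Y_{X,e}(\phi)$ count the $\omega\in X$ with $\phi(\omega)=e$.

**Hashing Construction:** The items are the pairs $(X,e)$ with $X\in\mathcal X$ and $e\in\{+,-\}$. Each $\phi\in\Phi$ is a customer, who likes $(X,e)$ when $Y_{X,e}(\phi)\ge1$. Item $(X,e)$ also has $\sum_\phi\max\{Y_{X,e}(\phi)-1,0\}$ private customers, who like nothing else.

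Every item has degree $\Delta=|\Phi|\ell/R$, so $w_1=k\Delta$.

**Lemma 4** *(a) If $\mathcal X$ is $(\beta,\mu)$-spread, then*
$$w_*\le\Big(1+4\beta+\sqrt{\frac{\mu R}{k\ell}}+\frac\ell R\Big)w_1 .$$
*(b) If some $k$ members of $\mathcal X$ have a union of size at most $Q\ell$, then $w_*\ge(2-Q\ell/R)w_1$.*

**Proof:** (a) Let $\chi$ be the indicator vector of $A_1$ minus that of $A_2$. An item has at most $|\Phi|\binom\ell2/R^2\le\Delta\ell/(2R)$ private customers. By (1), the gain is therefore at most
$$\frac{|\Phi|}2\,\mathrm E\Big|\sum_i\chi_iY_i(\phi)\Big|+\frac\ell R\,w_1 .$$
Put $c_{\omega,e}=\sum_{X\ni\omega}\chi_{X,e}$. These numbers sum to zero, so
$$\sum_i\chi_iY_i(\phi)=\sum_{e}\sum_\omega c_{\omega,e}\Big(\mathbf 1[\phi(\omega)=e]-\frac1R\Big).$$
Apply the spread property to the sets occurring in the catalogs. Write $c=c'+c''$, where $c'$ counts the deleted elements and $c''$ the others.

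We have $\|c'\|_1\le4\beta k\ell$, so $c'$ contributes at most $8\beta k\ell/R$ to the expectation. Also $\|c''\|_2^2\le\|c''\|_\infty\|c''\|_1\le2\mu k\ell$. By pairwise independence, the two sums given by $c''$, one for each $e$, have total variance at most $2\mu k\ell/R$. Together they contribute at most $2\sqrt{\mu k\ell/R}$. This proves (a).

(b) Let $Z$ be the union. Take the $k$ sets with sign $+$ as $A_1$, and with sign $-$ as $A_2$. The value is $2w_1-\sum_\phi\min\{|S_\phi\cap A_1|,|S_\phi\cap A_2|\}$. The minimum is at most the number of triples $(X,\omega,\omega')$ in which $X$ is a chosen set, $\omega\in X$, $\omega'\in Z$, $\phi(\omega)=+$ and $\phi(\omega')=-$. This number has expectation at most $k\ell\cdot Q\ell/R^2$. $\square$

The next lemma is proved in Appendix 1.

**Lemma 5** *Let $k\ge27$, $\ell=\lceil k^{1/3}\rceil$ and $R=32\ell^2$. There is a $(3/\ell,1)$-spread family for which the Hashing Construction, with $\Phi$ the family of all maps, has $w_{SDP}\ge2(1-2/\ell)w_1$.*

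**Theorem 6** *There is a constant $C$ such that, for every $k$, some instance with catalog size $k$ and equal degrees satisfies*
$$\frac{w_*}{w_{SDP}}\le\frac12+\frac C{k^{1/3}} .$$

**Proof:** Values $k<27$ are covered by the choice of $C$. Otherwise take the instance of Lemma 5. Lemma 4(a) gives
$$\frac{w_*}{w_1}\le1+\frac{12}\ell+\sqrt{\frac{32\ell}k}+\frac1{32\ell}=1+O(k^{-1/3}),$$
while $w_{SDP}\ge2(1-2/\ell)w_1$. $\square$

Dropping (3) can only increase $w_{SDP}$, so Theorem 6 also applies to the basic relaxation of [15].

## 4 Using multiplicity codes

A *regular system* has $M$ variables over an alphabet $\Sigma$ and a nonempty list of constraints. Each constraint involves two distinct variables, and all variables occur equally often. The *$\gamma$-gap problem* is to distinguish satisfiable systems from those in which every assignment violates more than a $\gamma$ fraction of the constraints. Throughout, $F$ denotes a computable function.

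**Hypothesis H.** *There is $\gamma\in(0,1)$ such that, for all $\alpha\in(0,1)$ and all $F$, the $\gamma$-gap problem cannot be decided in time $F(M)|\Sigma|^{M^{1-\alpha}}$ times a polynomial in the input length.*

ETH says that 3SAT on $N$ variables has no $2^{o(N)}$-time algorithm. The Strongish Planted Clique Hypothesis [11] says that, for some $\delta\in(0,\frac12)$, no $N^{o(\log N)}$-time algorithm distinguishes $G(N,\frac12)$ from the same graph with a planted $\lceil N^\delta\rceil$-clique, with error at most $\frac13$ in each case.

**Lemma 7** *Each of these two hypotheses implies Hypothesis H.*

**Proof:** Guruswami, Lin, Ren, Sun and Wu [7, Theorems 1.2 and 4.1] prove under ETH that a constant-gap problem for binary systems with $M$ variables and $O(M)$ constraints requires time $F(M)|\Sigma|^{M^{1-o(1)}}$, for every $F$. The standard expander replacement [12] makes such a system regular. It keeps the alphabet and changes $M$ and the gap by constant factors.

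For planted clique we group vertices, as in [11]. Suppose H fails for $\gamma=\frac12$, with parameters $\alpha$ and $F$. Let $M\to\infty$ so slowly that $F(M)\le N$ and $M\le\log\log N$. Split the vertices into $M$ nearly equal parts. Variable $u$ chooses $b=\lceil8\log_2N/(M-1)\rceil$ distinct vertices of part $u$, and any two chosen sets must be completely joined.

With a planted clique, this system is satisfiable with high probability. Without one, the probability that some assignment satisfies at least half of the constraints is at most $N^{bM}2^{M^2}2^{-b^2M(M-1)/4}=o(1)$. So the two cases can be distinguished in time $N^{O(bM^{1-\alpha})}=N^{o(\log N)}$. $\square$

The main step is the following reduction, proved in Appendix 2.

**Lemma 8** *Fix $\gamma\in(0,1)$ and an integer $r\ge5$. For sufficiently large $M$, put $h=\lceil M^{1/(2r+2)}\rceil$ and $k=h^r$. One can compute a prime $P\le h^3$ with the following property. Given a regular system on $M$ variables and a power $Q$ of $P$ with $P\le Q\le k^2$, one can construct a family $\mathcal X$ of sets of size $\ell=Q^r$ such that:*

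*(a) if the system is satisfiable, some $k$ members of $\mathcal X$ have a union of size at most $Q\ell$;*

*(b) if every assignment violates more than a $\gamma$ fraction of the constraints, $\mathcal X$ is $(h^7/Q,\,h^5)$-spread.*

*The size of $\mathcal X$ is at most $F(M)|\Sigma|^{O(h^{2r+1}\log h)}$ for some $F$. The same bound holds for the construction time, up to a polynomial in the input length.*

**Theorem 9** *Assume Hypothesis H, and fix $\epsilon>0$ and $\eta\in(0,1)$. No algorithm with running time $F(k)(n+m)^{O(1)}$ can do any of the following for all sufficiently large $k$, even on instances with equal degrees:*

*(i) approximate 2-CSP within the ratio $\frac12+k^{-1/4+\epsilon}$;*

*(ii) distinguish $w_*\ge(2-\eta)w_1$ from $w_*\le(1+k^{-1/3+\epsilon})w_1$;*

*(iii) find a solution with gain at least $k^{-1/3+\epsilon}(w_*-w_1)$.*

**Proof:** Apply Lemma 8 with the $\gamma$ of Hypothesis H and with $r\ge\max\{5,16/\epsilon\}$. Put $\theta=k^{-1/4}$ for (i), and $\theta=\eta$ for (ii) and (iii). Let $Q$ be the least power of $P$ that is at least $(\theta k)^{1/3}$. Then $Q\le h^3(\theta k)^{1/3}$. If $|\mathcal X|<k$, the system is unsatisfiable and we stop.

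Otherwise apply the Hashing Construction, with $\Omega$ the union of $\mathcal X$ and $R$ a power of two in $[Q\ell/\theta,\,2Q\ell/\theta)$. To obtain $\Phi$, embed $\Omega$ in the smallest binary field with at least $\max\{|\Omega|,R\}$ elements, and keep $\log_2R$ bits of each map $\omega\mapsto a\omega+b$. Then $|\Phi|\le4\max\{|\Omega|,R\}^2$.

By Lemma 4, case (a) of Lemma 8 gives $w_*\ge(2-\theta)w_1$. Case (b) gives
$$\frac{w_*}{w_1}-1\le\frac{4h^7}Q+\sqrt{\frac{2h^5Q}{\theta k}}+\frac1Q\le h^8(\theta k)^{-1/3}\le k^{\epsilon/2}(\theta k)^{-1/3}.$$
For $\theta=k^{-1/4}$ this bound is $k^{-1/4+\epsilon/2}$. In case (a), an algorithm as in (i) returns at least $(1+k^{-1/4+\epsilon})w_1$ for large $k$, so it separates the cases. For $\theta=\eta$ the bound is $O(k^{-1/3+\epsilon/2})$, and an algorithm as in (ii) or (iii) separates them.

For large $M$, this decides the $\gamma$-gap problem within the time excluded by Hypothesis H, with $\alpha=1/(2r+3)$. For bounded $M$, exhaustive search takes polynomial time. $\square$

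## 5 Final remarks

Theorems 3 and 6 settle the order of the margin for the relaxation (2)–(3). Under Hypothesis H, Theorems 3 and 9 settle the exponent for the gain on instances with equal degrees. For the approximation ratio of arbitrary polynomial-time algorithms, we have not closed the gap between $k^{-1/3}$ and $k^{-1/4}$. The loss arises in Lemma 4: bringing the optimum close to $2w_1$ requires a larger $R$, which weakens part (a).

Our hard instances have $n$ much larger than $k$. They limit guarantees stated in terms of $k$ alone, and do not address the constants in [15] for $k$ proportional to $n$.

## References

[1] V. Asodi and S. Safra. On the complexity of the catalog-segmentation problem. Unpublished manuscript, 2001, as cited in [15].

[2] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In *Proceedings of FOCS*, 2016.

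[3] S. O. Chan, D. Papailiopoulos, and A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950, 2015.

[4] Y. Dodis, V. Guruswami, and S. Khanna. The 2-catalog segmentation problem. In *Proceedings of SODA*, 1999.

[5] U. Feige. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*, 2002.

[6] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87, 1978.

[7] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870, 2024.

[8] I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. In *Proceedings of APPROX/RANDOM*, 2022.

[9] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. In *Proceedings of STOC*, pages 473–482, 1998.

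[10] S. Kopparty. List-decoding multiplicity codes. *Theory of Computing*, 11:149–182, 2015.

[11] P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. arXiv:2011.05555, 2020.

[12] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[13] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proceedings of STOC*, 1997.

[14] R. Saket. Quasi-random PCP and hardness of 2-catalog segmentation. In *Proceedings of FSTTCS*, pages 447–458, 2010.

[15] D. Xu, Y. Ye, and J. Zhang. Approximate the 2-catalog segmentation problem using semidefinite programming relaxations. Manuscript, May 2002.

## 6 Appendix 1. The proof of Lemma 5

Here $k$, $\ell$ and $R$ are fixed, and $o(1)$ refers to an integer $K\to\infty$. Write $\ell_2=\binom\ell2$.

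**The family.** Let $\Omega$ consist of $\ell$ parts of size $K$. Draw $\nu=K^3$ independent sets, each having one uniformly random element in every part. A *pair* means two elements from different parts. With probability $1-o(1)$ the following hold.

First, each element lies in $(1+o(1))K^2$ sets and each pair lies in $(1+o(1))K$ sets, uniformly. This follows from Chernoff's bound.

Second, the family is $(3/\ell,1)$-spread. To see this, reveal the elements of $j\le2k$ given sets one at a time. The probability of more than $3j$ repetitions is at most $2^{j\ell}(2k/K)^{3j+1}$, and there are at most $K^{3j}$ choices of the sets. So, with probability $1-O(1/K)$, every such subfamily becomes disjoint after at most $6k$ deletions.

Fix a family $\mathcal X$ with both properties.

**Item vectors.** Take orthonormal vectors $\mathbf e_\omega,\mathbf e_\pi,\mathbf e_X$, indexed by elements, pairs and members of $\mathcal X$. Put
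$$t^0_X=\sqrt{\frac K\ell}\sum_{\omega\in X}\mathbf e_\omega+\frac K{\sqrt{\ell_2}}\sum_{\pi\subseteq X}\mathbf e_\pi,\qquad \rho_X=\sum_{X'\ne X}t^0_X\cdot t^0_{X'}=(2+o(1))\nu .$$
Since $|t^0_X|^2=K+K^2=o(\nu)$, we may define
$$\gamma_X=\sqrt{\frac{\rho_X}{k-1}-|t^0_X|^2},\qquad t_X=\theta(t^0_X+\gamma_X\mathbf e_X),\qquad p_X=|t_X|^2,$$
where $\theta>0$ is chosen so that $\sum_Xp_X=k$. Then
$$\theta^2=(1+o(1))\frac{k(k-1)}{2\nu^2},\qquad \gamma_X^2=(1+o(1))\frac{2\nu}{k-1},\qquad p_X=(1+o(1))\frac k\nu .$$
Moreover $\sum_{X'}t_X\cdot t_{X'}=kp_X$ exactly, and $0\le t_X\cdot t_{X'}=o(k/\nu)$ for $X\ne X'$.

Let the vectors $\bar t_X$ be an isometric copy of the $t_X$ in an orthogonal space. Set
$$v_0=\frac1k\sum_X\bar t_X,\qquad a_{X,\pm}=\frac{\bar t_X\pm t_X}2,\qquad x_{X,e}=2a_{X,e}-v_0,\qquad y_{X,e}=2a_{X,-e}-v_0 .$$
We have $|v_0|=1$, $|a_{X,e}|^2=a_{X,e}\cdot v_0=p_X/2$ and $\sum_{X,e}a_{X,e}=kv_0$. So the $x$ and $y$ vectors are unit vectors satisfying the equations in (2). For $X\ne X'$, the product $a_{X,e}\cdot a_{X',e}$ equals $t_X\cdot t_{X'}/2$. Vectors $a_{X,+}$ and $a_{X',-}$ are always orthogonal.

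**Customer vectors.** For an integer $Y\ge0$, write
$$\mathbf 1[Y\ge1]=Y-\binom Y2+\kappa(Y),\qquad\text{so that}\qquad 0\le\kappa(Y)\le\binom Y3 .$$
Fix $\phi$. Let $\varepsilon_\omega=\pm1$ if $\phi(\omega)=\pm$, and $0$ otherwise. Let $\varepsilon_\pi=\pm1$ if both elements of $\pi$ map to $\pm$, and $0$ otherwise. Let $\varepsilon_X=\kappa(Y_{X,+})-\kappa(Y_{X,-})$. Define
$$g_\phi=\frac k{\nu\theta}\Big(\sqrt{\frac\ell K}\sum_\omega\varepsilon_\omega\mathbf e_\omega-\frac{\sqrt{\ell_2}}K\sum_\pi\varepsilon_\pi\mathbf e_\pi+\sum_X\frac{\varepsilon_X}{\gamma_X}\mathbf e_X\Big).$$
Then
$$t_X\cdot g_\phi=\frac k\nu\big(\mathbf 1[Y_{X,+}\ge1]-\mathbf 1[Y_{X,-}\ge1]\big).\tag{8}$$

For uniform $\phi$, the averages of $\varepsilon_\omega^2$, $\varepsilon_\pi^2$ and $\varepsilon_X^2$ have variance $o(1)$. Indeed, the terms are bounded, and each is independent of all but an $o(1)$ fraction of the others. Hence $|g_\phi|^2$ converges in probability to
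$$\frac{2k}{k-1}\Big(\frac{2\ell^2}R+\frac{2\ell_2^2}{R^2}+\frac{k-1}2\,\mathrm E\,\varepsilon_X^2\Big).\tag{9}$$
The variable $Y=Y_{X,+}+Y_{X,-}$ is binomial with mean $1/(16\ell)$, so $\mathrm E\binom Yj\le(16\ell)^{-j}/j!$. Also
$$\varepsilon_X^2\le\binom Y3^2=\binom Y3+12\binom Y4+30\binom Y5+20\binom Y6 .$$
Thus $\mathrm E\,\varepsilon_X^2\le(16\ell)^{-3}\le1/(4096k)$, and (9) is at most $4(\frac1{16}+\frac1{2048}+\frac1{8192})<\frac13$.

Call $\phi$ *good* if $|g_\phi|^2\le\frac13$. All but an $o(1)$ fraction of the maps are good. For good $\phi$, let $z_\phi$ be $(1-1/\ell)g_\phi$, completed to a unit vector along a new orthogonal direction. Every other customer receives a new orthogonal unit vector.

**Triangle inequalities.** The inequalities (3) are unchanged by permuting the three vectors or negating one of them. So we may replace $v_0$ by $-v_0$, which has the form $2a-v_0$ with $a=0$. Let $a\ne a'$ range over $0$ and the $a_{X,e}$, and let $z$ be a customer vector. For large $K$,
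$$|a|^2=o(1),\qquad 0\le a\cdot a'\le\frac{\min\{|a|^2,|a'|^2\}}{2\ell},\qquad |a\cdot z|\le\Big(1-\frac1{2\ell}\Big)|a|^2,\qquad v_0\cdot z=0 .$$
A triple with a repeated vector satisfies (3) trivially. Three cases remain.

*Case 1. At least two of the vectors belong to customers.* All three inner products have absolute value at most $\frac13$, so (3) holds.

*Case 2. Exactly one belongs to a customer.* Let the others be $u=2a-v_0$ and $u'=2a'-v_0$. Then
$$1-u\cdot u'=2|a-a'|^2\ge2\Big(1-\frac1{2\ell}\Big)(|a|^2+|a'|^2)\ge|(u-u')\cdot z| .$$
The other inequality has left side $2-o(1)$ and right side $o(1)$.

*Case 3. None belongs to a customer.* By the bounds above, there are three events with probabilities $|a|^2,|a'|^2,|a''|^2$, with pairwise intersections given by the inner products, and with empty common intersection. Their $\pm1$-valued indicators have the same inner products as our three vectors. So (3) holds.

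**Objective value.** A customer $j$ who likes $(X,e)$ contributes $\frac12(p_X+e\,t_X\cdot z_j)\ge0$ for that item. Suppose $\phi$ is good, $Y_{X,e}=1$ and $Y_{X,-e}=0$. By (8), its contribution is at least $(1-1/\ell)k/\nu$. For each item, the fraction of such $\phi$ is at least $\frac\ell R(1-\frac{2\ell}R)-o(1)$. Summing over the $2\nu$ items gives, for large $K$,
$$w_{SDP}\ge2k\Delta\Big(1-\frac1\ell\Big)\Big(1-\frac1{16\ell}-o(1)\Big)\ge2\Big(1-\frac2\ell\Big)w_1 .\qquad\square$$

## 7 Appendix 2. The proof of Lemma 8

Implicit constants depend on $r$ and $\gamma$. Put $D=(r+1)h^2$. Let $P$ be a prime between $24D/\gamma$ and $48D/\gamma$, and put $\mu=\lceil8P^2/\gamma\rceil$. Let $\rho$ be the least positive integer with
$$2^{\rho+1}>2k\big((\rho+1)D+1\big).\tag{10}$$
Thus $P=O(h^2)$, $\mu=O(h^4)$ and $\rho=O(\log h)$.

The first lemma is a form of the expansion theorem of [8], and its proof uses the differential-equation method of [8, 10].

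**Lemma 10** *Let $\mathcal G$ be a set of at most $2k$ polynomials in $t$ variables, of degree at most $D$, with coefficients in a finite-dimensional $\mathbb F_Q$-vector space. There are sets $E_g\subseteq\mathbb F_Q^t$, each of density at most $t\rho D/Q$, with the following property. If $g,g'\in\mathcal G$ are distinct and $x\notin E_g\cup E_{g'}$, then $g$ and $g'$ differ at $x$ in some derivative of order at most $\rho$ in each variable (order zero included).*

**Proof:** Let $t=1$, and identify the coefficient space with an extension field of $\mathbb F_Q$. For a multilinear polynomial $V(u_0,\dots,u_\rho)$ over this field, write $V[g]=V(g,g^{(1)},\dots,g^{(\rho)})$. The identity $V[g]=0$ imposes at most $(\rho+1)D+1$ linear conditions on $V$. By (10), some nonzero $V$ satisfies it for all $g\in\mathcal G$. Choose one of least degree.

Write $V=u_jV_1+V_0$, where $u_j$ is the last variable that occurs, and $V_0,V_1$ involve only earlier variables. By minimality, $V_1[g]\ne0$ for some $g\in\mathcal G$. Let $E_g$ be the set of roots of $V_1[g]$ in $\mathbb F_Q$. It has at most $\rho D$ elements.

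For any $f\in\mathcal G$, differentiating $V[f]=0$ exactly $i$ times expresses $V_1[f]f^{(j+i)}$ as a fixed polynomial in lower derivatives of $f$. Suppose that $f$ and $g$ agree up to order $\rho$ at some $x\notin E_g$. Then $V_1[f](x)=V_1[g](x)\ne0$, so by induction all their derivatives agree at $x$. Since $D<P$, Taylor's formula gives $f=g$. Now remove $g$ from $\mathcal G$ and repeat.

For $t>1$, first regard each $g$ as a polynomial in $x_1$ whose coefficients are polynomials in the other variables. Outside the exceptional values of $x_1$, distinct $g$ give distinct tuples $(\partial_1^jg(x_1,\cdot))_{j\le\rho}$. For each $x_1$, apply induction to these vector-valued polynomials in $t-1$ variables. The exceptional densities add. $\square$

Write points of $(r+1)$-dimensional space as $(x,y)$ with $x=(x_1,\dots,x_r)$. Each $c\in\{0,\dots,h-1\}^r$ defines a hyperplane $H_c=\{y=c\cdot x\}$. There are $k$ of them. From now on we consider them over $\mathbb F_Q\supseteq\mathbb F_P$.

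**Lemma 11** *There are points $v_u\in\mathbb F_P^{r+1}$, one for each variable $u$, and a set $U$ of at least $(1-\gamma/8)M$ variables, such that:*

*(a) arbitrary values at the points $v_u$, $u\in U$, in any extension field, can be interpolated by a polynomial of degree at most $D$;*

*(b) given any $\mu$ of the hyperplanes, all but a $\gamma/4$ fraction of the constraints are covered, meaning that one of these hyperplanes contains the points of both variables.*

**Proof:** Choose the points independently and uniformly. Put $u$ in $U$ if evaluation at $v_u$, on polynomials of degree at most $D$, is linearly independent of all earlier evaluations. Then (a) holds.

The space of polynomials has dimension $\binom{D+r+1}{r+1}\ge h^{2r+2}\ge M$, so some nonzero polynomial vanishes at all earlier points. By the Schwartz–Zippel lemma, $\Pr[u\notin U]\le D/P\le\gamma/24$. Thus $U$ is large enough with probability at least $\frac23$.

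A fixed constraint is covered by $H_c$ with probability $P^{-2}$. These events are pairwise independent, because any two of the forms $y-c\cdot x$ are linearly independent. By Chebyshev's inequality, $\mu$ given hyperplanes leave the constraint uncovered with probability at most $P^2/\mu\le\gamma/8$.

Moving one point changes the uncovered fraction by at most $2/M$. By the bounded differences inequality, this fraction exceeds $\gamma/4$ with probability at most $e^{-\gamma^2M/128}$. There are at most $k^\mu=e^{o(M)}$ choices of hyperplanes, so (b) holds with probability $1-o(1)$. $\square$

We find such points by exhaustive search. The number of candidates depends only on $M$.

**The family.** Identify $\Sigma$ with a subset of an extension field $\mathbb K$ of $\mathbb F_Q$, where $|\mathbb K|\le Q|\Sigma|$. Define commuting operators
$$\partial_{l,b}=\frac\partial{\partial x_l}+b\,\frac\partial{\partial y}\qquad(1\le l\le r,\ 0\le b<h).$$
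For a polynomial $f$, let $Jf$ be the tuple of all derivatives $\prod_{l,b}\partial_{l,b}^{\,a_{l,b}}f$ with $0\le a_{l,b}\le\rho$. The $\partial_{l,b}$ span all directions. Hence $Jf(w)$ determines every partial derivative of $f$ at $w$ of total order at most $\rho$.

Call $f\in\mathbb K[x,y]$ *valid for $c$* if it has degree at most $D$ and the values $f(v_u)$, for $u\in U$ with $v_u\in H_c$, lie in $\Sigma$ and satisfy all constraints among these variables. The family $\mathcal X$ consists of the distinct sets
$$X(c,f)=\{(w,Jf(w)):w\in H_c\},\qquad f\text{ valid for }c .$$
Each has $\ell=Q^r$ elements.

The operators $\partial_{l,c_l}$ annihilate $y-c\cdot x$. In an entry of $Jf$, the other operators occur fewer than $s=rh\rho$ times in total. So multiples of $(y-c\cdot x)^s$ affect neither $X(c,f)$ nor the values of $f$ on $H_c$. It suffices to enumerate polynomials of the form $\sum_{j<s}f_j(x)(y-c\cdot x)^j$. For each $c$ there are at most $|\mathbb K|^{s(D+1)^r}$ of them, and $s(D+1)^r=O(h^{2r+1}\log h)$. This gives the stated size and time.

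**Part (a).** Interpolate a satisfying assignment on $U$ by a polynomial $f$. It is valid for every $c$. The $k$ sets $X(c,f)$ all lie in the graph of $Jf$, which has $Q^{r+1}=Q\ell$ elements.

**Part (b).** Take at most $2k$ distinct sets $X_i=X(c^i,f_i)$. We make two rounds of deletions.

*Round 1: sets on the same hyperplane.* Fix $c$. For each $i$ with $c^i=c$, let $g_i(x)$ be the tuple of those entries of $Jf_i(x,c\cdot x)$ in which $a_{l,c_l}=0$ for all $l$. On $H_c$, the operator $\partial_{l,c_l}$ acts as differentiation with respect to $x_l$. Hence $Jf_i(x,c\cdot x)$ is exactly the list of derivatives of $g_i$ of order at most $\rho$ in each variable. In particular, the $g_i$ are distinct.

Apply Lemma 10 to them, and delete from $X_i$ the elements with $x\in E_{g_i}$. This removes at most a fraction $r\rho D/Q$ of each set. Sets on the same hyperplane are now disjoint.

*Round 2: sets on different hyperplanes.* For every $u\in U$ and every line through $v_u$, fix an affine parametrization of the line. Apply Lemma 10 with $t=1$ to the set of restrictions of the $f_i$ to that line. When $v_u\in H_{c^i}$, call a point $w\in H_{c^i}\setminus\{v_u\}$ *$u$-bad for $i$* if it is exceptional for the restriction of $f_i$ to the line through $v_u$ and $w$.

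There are $(Q^r-1)/(Q-1)$ lines through $v_u$ in $H_{c^i}$. So at most a fraction $2\rho D/Q$ of $H_{c^i}$ is $u$-bad for $i$. Delete from $X_i$ the elements whose point $w$ is $u$-bad for $i$ for more than $\gamma M/(8\mu)$ variables $u$. By Markov's inequality, this removes at most a fraction $16\rho D\mu/(\gamma Q)$.

The two rounds together remove a fraction $O(h^6\log h)/Q\le h^7/Q$ of each set.

Suppose that some element, with point $w$, remains in $\mu$ sets $X_i$, $i\in I$. Their hyperplanes are distinct by Round 1. Let $U'$ consist of the $u\in U$ such that $w$ is not $u$-bad for any $i\in I$. By Round 2, $|U'|\ge(1-\gamma/4)M$.

Let $u\in U'$, and suppose $v_u\in H_{c^i}\cap H_{c^{i'}}$ with $i,i'\in I$. We claim that $f_i(v_u)=f_{i'}(v_u)$. We know that $Jf_i(w)=Jf_{i'}(w)$, which settles the case $w=v_u$. Otherwise, the two restrictions to the line through $v_u$ and $w$ agree up to order $\rho$ at $w$, and $w$ is exceptional for neither. By Lemma 10 the restrictions coincide, which proves the claim.

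Give each $u\in U'$ whose point lies on one of the $\mu$ hyperplanes this common value, and assign the other variables arbitrarily. By validity, every covered constraint with both variables in $U'$ is satisfied. At most a $\gamma/4$ fraction of the constraints are uncovered. By regularity, at most a $\gamma/2$ fraction involve a variable outside $U'$. So the assignment violates at most a $3\gamma/4$ fraction, contrary to the assumption of (b).

Every element therefore remains in fewer than $\mu\le h^5$ sets. $\square$
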